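# Translation Convexity and the Exact Representation of Risk Enveloping Measures

Claude

*Autonomous unpublished manuscript*

A Risk Enveloping Measure (REM) is meant to express, in one number, a bound on monetary risk measures at every level of risk aversion. Chow, Cui and Long proved that convex REMs have such a representation, and left open which other REMs do. We settle this question for bounded positions. A REM is representable if and only if it is a convex function of the sure amount added to a position. We call this property Translation Convexity. The factor by which it fails equals the best factor within which the REM can be approximated by a representable one, and this factor can be infinite. We also determine all classes of monetary risk measures that represent a given REM. We then study prospect theory criteria on an atomless space, assuming continuous value functions, continuous and strictly increasing probability weights, and that acceptable positions can be scaled down. Such a criterion is representable exactly when it meets explicit curvature and loss aversion conditions, or when its value functions are powers with a common exponent. No smoothness is assumed. For star-shaped value functions that meet the loss aversion condition, we compute the best approximation factor and show that convexification attains it.

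*Key words*: risk measure; enveloping bound; dual representation; riskiness index; prospect theory

---

## 1. Introduction

A monetary risk measure usually comes with a parameter, such as a probability level or a coefficient of risk aversion. A decision that performs well at one value of the parameter may perform badly at another. One remedy is to bound the risk at all values simultaneously and to minimize the scale of the bound. Given monetary risk measures $\mu_\theta$ that are non-decreasing in $\theta$, this leads to the criterion

$$\rho(\tilde x)=\inf\{k>0:\ \mu_\theta(\tilde x)\le\theta k,\ \forall\,\theta>0\}.\tag{1}$$

Chow et al. (2022) introduced this construction and proposed four axioms for it, which define the Risk Enveloping Measure (REM). Their Theorem 1 states that every criterion of the form (1) is a REM. Their main result, Theorem 2, states that a function is a *convex* REM if and only if it has the form (1) with coherent $\mu_\theta$. They point out that they have no converse without convexity. This leaves out the case that motivates their framework, since the criterion generated by Value at Risk (VaR) is in general not convex.

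The following example shows what can go wrong. Let

$$u(w)=1+w\min\{\max\{w,1\},2\},\qquad \rho_u(\tilde x)=\inf\{k>0:\ \mathbb E[u(-\tilde x/k)]\le1\}.\tag{2}$$

The function $u$ is continuous and strictly increasing, and $\rho_u$ is a REM. Let $\tilde x$ equal $-1$ or $2$ with equal probability. Table 1 reports the risk of $\tilde x+a$ for three sure amounts $a$.

| | $a=-1/2$ | $a=-1/4$ | $a=0$ |
|---|---|---|---|
| $\rho_u(\tilde x+a)$ | $3/2$ | $25/28$ | $0$ |
| Linear interpolation of the end values | $3/2$ | $3/4$ | $0$ |

**Table 1  A REM that is not convex in the added amount**

Each constraint in (1), applied to $\tilde x+a$, is linear in $(a,k)$. A criterion of the form (1) is therefore convex in $a$, and Table 1 shows that $\rho_u$ is not of this form. We prove that this is the only possible obstruction. Convexity along the single direction of sure amounts can replace convexity on the whole space of positions.

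Several representation results are close to ours. Cherny and Madan (2009), Brown and Sim (2009), Drapeau and Kupper (2013), Hall et al. (2015) and Long et al. (2023) represent performance or riskiness criteria under convexity or quasiconvexity assumptions. Castagnoli et al. (2022) write star-shaped risk measures as minima of convex ones. Righi (2024) and Hitaj et al. (2026) represent non-convex performance criteria by families of risk measures, with each member describing one level set of the criterion. These results do not give (1), in which all members are positively homogeneous and act together on every level set. Bounds imposed at all levels also appear in Bignozzi et al. (2020) and Burzoni et al. (2022), where the underlying family is fixed to be VaR or Conditional Value at Risk (CVaR). In our question the family is unknown.

For criteria built from cumulative prospect theory (Tversky and Kahneman 1992), Mao and Cai (2018) give conditions under which the associated shortfall risk measure is convex. Schmidt and Zank (2008) and Wakker and Yang (2021) relate the curvature of value and weighting functions to risk aversion and to convexity of preferences. Representability supplies less information than these hypotheses. It gives convexity of one acceptance set, and only on certain two-dimensional sections. We show that this still determines the shape of the value functions.

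In summary, we characterize the representable REMs on bounded positions and find the exact approximation factor for all other REMs (Theorem 1). We describe every representing class (Theorem 2), and recover the main theorem of Chow et al. (2022) as the convex case. Under the assumptions of Section 3, we then classify the representable prospect theory criteria (Theorem 3). For star-shaped value functions with a loss aversion condition, we evaluate the approximation factor (Theorem 4).

**Notations:** The set $\mathcal X$ of risk positions is a vector space of bounded random variables that contains the constants. Inequalities between positions hold state by state, and $\tilde x<0$ means that $\tilde x\le-\epsilon$ for some $\epsilon>0$. We write $w^+=\max\{w,0\}$ and $w^-=(-w)^+$, and set $\inf\emptyset=\infty$ and $0\cdot\infty=0$. Proofs are collected in Appendix A, and calculations for the examples in Appendix B.

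## 2. Representable Risk Enveloping Measures

We use the definitions of Chow et al. (2022). In particular, Positive Homogeneity is part of the definition of a monetary risk measure.

**Definition 1.** A function $\mu:\mathcal X\to\Re$ is a *monetary risk measure* if $\mu(\tilde x)\le\mu(\tilde z)$ whenever $\tilde x\ge\tilde z$ (Monotonicity), $\mu(k\tilde x)=k\mu(\tilde x)$ for $k\ge0$ (Positive Homogeneity), and $\mu(\tilde x+a)=\mu(\tilde x)-a$ for $a\in\Re$ (Translation Invariance). It is *coherent* if it is also convex. A *class* is a family $\mu=(\mu_\theta)_{\theta>0}$ of monetary risk measures that is non-decreasing in $\theta$.

**Definition 2.** A function $\rho:\mathcal X\to[0,\infty]$ is a *REM* if it has the following properties:

(P1) Monotonicity.

(P2) Positive Homogeneity.

(P3) Satisficing: $\rho(\tilde x)=0$ if $\tilde x\ge0$, and $\rho(\tilde x)=\infty$ if $\tilde x<0$.

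(P4) Right Continuity: $\lim_{a\downarrow0}\rho(\tilde x+a)=\rho(\tilde x)$.

A convex REM is called a *Coherent Risk Enveloping Measure* (CREM).

For a class $\mu$, denote the right-hand side of (1) by $\rho_\mu$, so that

$$\rho_\mu(\tilde x)=\sup_{\theta>0}\ \mu_\theta(\tilde x)^+/\theta.\tag{3}$$

We say that $\mu$ *represents* $\rho$ if $\rho=\rho_\mu$, and that $\rho$ is *representable* if some class represents it. In the other direction, we associate with any REM $\rho$ the functions

$$\mu^\rho_\theta(\tilde x)=\inf_{a\in\Re}\{a+\theta\rho(\tilde x+a)\}.\tag{4}$$

Chow et al. (2022) introduced formula (4) for CREMs. The property that governs representability is the following.

**Definition 3.** A REM $\rho$ satisfies *Translation Convexity* if $a\mapsto\rho(\tilde x+a)$ is convex on $\Re$ for every $\tilde x\in\mathcal X$.

Translation Convexity implies $\rho(2\tilde x)\le\rho(\tilde x+a)+\rho(\tilde x-a)$. Thus two units that hold the same position cannot lower their total risk by a sure transfer from one to the other. The property says nothing about diversification between unrelated positions. It differs from the cash-convexity of Hitaj et al. (2026), which concerns mixtures of a position with a constant and holds for every REM.

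For $\tilde x\in\mathcal X$, let $\Pi(\tilde x)=\{s\tilde x+t:\ s>0,\ t\in\Re\}$.

**Lemma 1.** *(a) For every class $\mu$, the function $\rho_\mu$ is a REM with Translation Convexity. Moreover, $\{\tilde z\in\Pi(\tilde x):\rho_\mu(\tilde z)\le1\}$ is convex for every $\tilde x$.*

*(b) For every REM $\rho$, the family $\mu^\rho$ is a class and is concave in $\theta$. A class $\mu$ satisfies $\rho_\mu\le\rho$ if and only if $\mu_\theta\le\mu^\rho_\theta$ for all $\theta$.*

Hence $\hat\rho:=\rho_{\mu^\rho}$ is the largest representable criterion below $\rho$. Our main result determines how far apart the two can be.

**Theorem 1.** *A function $\rho:\mathcal X\to[0,\infty]$ is representable if and only if it is a REM with Translation Convexity. In that case $\mu^\rho$ represents it.*

*More generally, for every REM $\rho$ and every $C\in[1,\infty)$, the following are equivalent.*

*(i) Some representable $\rho'$ satisfies $\rho'\le\rho\le C\rho'$.*

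*(ii) For all $\tilde x\in\mathcal X$, $a,b\in\Re$ and $\lambda\in(0,1)$,*

$$\rho(\tilde x+\lambda a+(1-\lambda)b)\le C\,[\lambda\rho(\tilde x+a)+(1-\lambda)\rho(\tilde x+b)].\tag{5}$$

*(iii) $\hat\rho\le\rho\le C\hat\rho$.*

We write $\kappa(\rho)$ for the smallest $C\ge1$ that satisfies (5), with $\kappa(\rho)=\infty$ if there is none. By Theorem 1, this is the best factor within which $\rho$ can be approximated by an enveloping bound.

**Remark:** The necessity of Translation Convexity uses only the Translation Invariance of $\mu_\theta$. Dropping the other requirements on a class would therefore make no further REM representable. Also, boundedness of positions is used in Theorem 1 only to ensure that (4) is finite. On any vector space of positions that contains the constants, the theorem holds for every REM with finite $\mu^\rho$. Theorem 2 of Chow et al. (2022) needs this finiteness as well.

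A representing class need not be unique. The next result describes all of them.

**Theorem 2.** *Let $\rho$ be representable. A class $\mu$ represents $\rho$ if and only if, for every $\tilde x$, the function $\theta\mapsto\mu_\theta^\rho(\tilde x)$ is the least concave majorant of $\theta\mapsto\mu_\theta(\tilde x)$ on $(0,\infty)$. Consequently, $\rho\mapsto\mu^\rho$ is a bijection from the REMs with Translation Convexity onto the classes that are concave in $\theta$.*

**Corollary 1.** *(a) A function $\rho$ is a CREM if and only if it is represented by a class of coherent risk measures. In that case $\mu^\rho$ is such a class.*

*(b) Finite sums and suprema of nonempty families of representable criteria are representable.*

Part (a) is Theorem 2 of Chow et al. (2022).

### Examples

*Example 1.* For a non-increasing $\beta:(0,\infty)\to(0,1)$, the class $\mu_\theta=\mathrm{VaR}_{1-\beta(\theta)}$ generates the Probabilistic Enveloping Measure (PEM) of Chow et al. (2022). By Corollary 1, the sum of two PEMs, or of a PEM and a CREM, is again an enveloping bound on a single class. That class can be computed from (4).

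*Example 2.* Let $\mu_\theta(\tilde x)=\mathbb E[-\tilde x]$ for $\theta<1$ and $\mu_\theta(\tilde x)=\sup(-\tilde x)$ for $\theta\ge1$. By Theorem 2, the same CREM is represented by the class that equals $(1-\theta)\mathbb E[-\tilde x]+\theta\sup(-\tilde x)$ for $\theta<1$ and is unchanged for $\theta\ge1$. So uniqueness can fail even among coherent classes.

*Example 3.* Let $\rho_1$ be the riskiness index of Aumann and Serrano (2008), given by the second formula in (2) with $u(w)=e^w$. Let $\rho_2(\tilde x)=0$ if $\mathrm{CVaR}_{1/2}(\tilde x)\le0$, and $\rho_2(\tilde x)=\infty$ otherwise. Then $\rho=\min\{\rho_1,\rho_2\}$ is a law invariant REM that respects second order stochastic dominance. On the bounded positions of an atomless space, $\kappa(\rho)=\infty$. These additional properties therefore do not ensure even an approximate representation.

## 3. Utility-based Risk Enveloping Measures

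Chow et al. (2022) build CREMs from convex utility functions. We now remove convexity, allow probability weighting, and ask when the criterion remains representable. In Sections 3 and 4, the probability space is atomless and $\mathcal X$ contains all bounded random variables.

**Assumption 1.**

1. *The functions $\varphi,\psi:[0,\infty)\to[0,\infty)$ are continuous and non-decreasing, with $\varphi(0)=\psi(0)=0$. We have $\varphi(w)>0$ for $w>0$, and $\psi$ is not identically zero.*
2. *The probability measures $\nu_+,\nu_-$ on $(0,1)$ are atomless and give positive mass to every nonempty open interval.*

Here $\varphi$ evaluates losses and $\psi$ evaluates gains. The measures $\nu_+$ and $\nu_-$ correspond to continuous, strictly increasing probability weighting functions for losses and for gains. Let $q_{\tilde x}(r)=\mathrm{VaR}_r(\tilde x)=\inf\{t:\mathbb P(-\tilde x>t)\le1-r\}$ be the loss quantile, and define

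$$U(\tilde x)=\int\varphi\big(q_{\tilde x}(r)^+\big)\,\nu_+(dr)-\int\psi\big(q_{\tilde x}(r)^-\big)\,\nu_-(dr),\tag{6}$$

$$\rho_U(\tilde x)=\inf\{k>0:\ U(\tilde x/k)\le0\}.\tag{7}$$

Thus $-U$ is the functional of cumulative prospect theory. The *expected utility case* is that in which $\nu_+$ and $\nu_-$ are uniform. Then $U(\tilde x)=\mathbb E[u(-\tilde x)]-1$ with $u(w)=1+\varphi(w^+)-\psi(w^-)$, and we write $\rho_u$ for $\rho_U$.

We call $U$ *scalable* if $U(\tilde x)\le0$ implies $U(\lambda\tilde x)\le0$ for all $\lambda\in(0,1)$. This says that the feasible $k$ in (7) form a half-line, which is also what a bisection search on $k$ requires. It is necessary if the constraint in (7) is to be equivalent to the constraints in (1).

**Lemma 2.** *Suppose that Assumption 1 holds and $U$ is scalable. Then $\rho_U$ is a REM. For $k>0$, we have $\rho_U(\tilde x)\le k$ if and only if $U(\tilde x/k)\le0$.*

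**Theorem 3.** *Suppose that Assumption 1 holds. Then $U$ is scalable and $\rho_U$ is representable if and only if at least one of the following holds.*

*(a) The function $\varphi$ is convex, $\psi$ is concave, and their right derivatives $d_+=\varphi'(0)$ and $d_-=\psi'(0)$ are finite and satisfy*

$$d_+\nu_+\ge d_-\nu_-\quad\text{as measures on }(0,1).\tag{8}$$

*(b) There are $c_+,c_-,\gamma>0$ with $\varphi(w)=c_+w^\gamma$ and $\psi(w)=c_-w^\gamma$ for all $w\ge0$.*

*In case (b), $\rho_U$ takes only the values $0$ and $\infty$.*

Condition (8) is a loss aversion condition of the kind found by Schmidt and Zank (2008) for strong risk aversion. Their result also requires curvature of the weighting functions, which is not needed here. When $\nu_+=\nu_-$, case (a) says only that $u$ is convex.

**Corollary 2.** *In the expected utility case, suppose that Assumption 1 holds, $U$ is scalable, and $\rho_u$ takes some value in $(0,\infty)$. Then $\rho_u$ is representable if and only if it is a CREM, and this holds if and only if $u$ is convex.*

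Probability weighting, in contrast, produces many representable criteria that are not convex.

*Example 4.* Let $\nu_+=\nu_-=\nu$, $\varphi(w)=e^w-1$ and $\psi(w)=1-e^{-w}$. Then $\rho_U$ is a rank-dependent version of the Aumann–Serrano index. It is represented by

$$\mu_\theta(\tilde x)=\inf_{k>0}\Big\{k\ln\int e^{q_{\tilde x}(r)/k}\,\nu(dr)+\theta k\Big\}.$$

It is not a CREM unless the weighting function $p\mapsto\nu((1-p,1))$ is concave. In particular, inverse S-shaped weights give representable criteria that are not CREMs.

*Example 5.* Let $\varphi(w)=w^{\gamma_1}$ and $\psi(w)=w^{\gamma_2}$ with $\gamma_1>\gamma_2>0$. Then $\rho_U$ is a REM, and it is not representable for any choice of $\nu_+$ and $\nu_-$.

## 4. Best Approximation of Utility-based Criteria

When $\rho_U$ is not representable, a natural substitute is obtained by convexifying the value functions. For star-shaped value functions that satisfy (8), we show that no representable criterion has a better approximation factor.

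**Assumption 2.** *On $(0,\infty)$, the ratio $\varphi(w)/w$ is non-decreasing and $\psi(w)/w$ is non-increasing. Their limits $d_+$ and $d_-$ as $w\downarrow0$ satisfy (8).*

In the expected utility case, this means that $(u(w)-1)/w$ is non-decreasing on $w\ne0$. Let $\varphi_c$ be the greatest convex minorant of $\varphi$, and let $\psi_c$ be the least concave majorant of $\psi$, both on $[0,\infty)$. Define $U_c$ by (6) with $\varphi_c,\psi_c$ in place of $\varphi,\psi$.

**Theorem 4.** *Under Assumptions 1 and 2, $\rho_U$ is a REM and $\rho_{U_c}$ is representable. The factor $\kappa(\rho_U)$ is the smallest $C\ge1$ such that*

$$C\varphi(w/C)\le\varphi_c(w)\quad\text{and}\quad C\psi(w/C)\ge\psi_c(w),\qquad\forall\,w\ge0,\tag{9}$$

*and it is infinite if there is no such $C$. When it is finite, $\rho_{U_c}\le\rho_U\le\kappa(\rho_U)\,\rho_{U_c}$.*

The factor is thus determined by two scalar inequalities, and it is the same for all weights that satisfy (8). In the expected utility case $\rho_{U_c}$ is a CREM, so admitting non-coherent classes does not improve the factor.

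*Example 6.* The criterion in (2) has $\kappa(\rho_u)=\infty$.

## 5. Concluding Remarks

On bounded positions, the four REM axioms and Translation Convexity characterize enveloping bounds exactly. A single inequality measures the distance from any other REM to these bounds, and a representing class is determined up to its concave majorant in the risk aversion parameter.

For scalable prospect theory criteria under Assumption 1, representability restricts the value functions severely, while it constrains the probability weights only through (8). We have not classified discontinuous value functions, and we have evaluated $\kappa(\rho_U)$ in general only under Assumption 2.

## Appendix A: Proof of statements

### Proof of Lemma 1

(a) That $\rho_\mu$ is a REM is Theorem 1 of Chow et al. (2022). We include a short argument.

Monotonicity and Positive Homogeneity follow from (3). If $\tilde x\ge0$, then $\mu_\theta(\tilde x)\le0$ for all $\theta$. If $\tilde x\le-\epsilon$, then $\mu_\theta(\tilde x)\ge\epsilon$ for all $\theta$. This gives Satisficing. Next,

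$$\rho_\mu(\tilde x+a)=\sup_{\theta>0}\ (\mu_\theta(\tilde x)-a)^+/\theta$$

is a supremum of continuous, convex, non-increasing functions of $a$. It is therefore convex, non-increasing and lower semicontinuous. The last two properties give Right Continuity.

Finally, for $s>0$, the condition $\rho_\mu(s\tilde x+t)\le1$ means that $s\mu_\theta(\tilde x)-t\le\theta$ for all $\theta$. These inequalities are linear in $(s,t)$.

(b) By Satisficing, $\rho(\tilde x+a)=\infty$ for $a<-\sup\tilde x$, and $\rho(\tilde x+a)=0$ for $a=-\inf\tilde x$. Hence

$$-\sup\tilde x\le\mu^\rho_\theta(\tilde x)\le-\inf\tilde x.$$

In particular, $\mu^\rho_\theta$ is finite and $\mu_\theta^\rho(0)=0$. Monotonicity is inherited from $\rho$. Replacing $a$ by $ka$ in (4) gives Positive Homogeneity, and shifting $a$ gives Translation Invariance. As a function of $\theta$, (4) is an infimum of non-decreasing affine functions, so it is non-decreasing and concave.

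Taking $a=0$ in (4) gives $\mu_\theta^\rho\le\theta\rho$. Therefore $\mu\le\mu^\rho$ implies $\rho_\mu\le\rho$. Conversely, if $\rho_\mu\le\rho$, then for every $a$,

$$\mu_\theta(\tilde x)=a+\mu_\theta(\tilde x+a)\le a+\theta\rho(\tilde x+a).$$

Taking the infimum over $a$ gives $\mu_\theta\le\mu^\rho_\theta$. Q.E.D.

### Proof of Theorem 1

The implication (iii) $\Rightarrow$ (i) is immediate. For (i) $\Rightarrow$ (ii), bound the left side of (5) using $\rho\le C\rho'$, apply the Translation Convexity of $\rho'$, and then use $\rho'\le\rho$.

We prove (ii) $\Rightarrow$ (iii) by a one-dimensional separation argument, as in conjugate duality (Rockafellar 1970, Section 12). Lemma 1 gives $\hat\rho\le\rho$. Fix $\tilde x$ with $\rho(\tilde x)>0$, put $f(a)=\rho(\tilde x+a)$, and take any $k$ with $0<k<f(0)/C$. It suffices to show that $\hat\rho(\tilde x)\ge k$. Define

$$\sigma_0=\sup_{a>0}\frac{k-f(a)}{a},\qquad\sigma_1=\inf_{b>0}\frac{f(-b)-k}{b}.$$

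We make three observations.

- For $a,b>0$, inequality (5) gives $bf(a)+af(-b)\ge(a+b)f(0)/C>(a+b)k$. Hence $\sigma_0\le\sigma_1$.
- Since $f(0)>k$, Right Continuity gives $a_0>0$ with $f>k$ on $[0,a_0]$. Hence $\sigma_0\le k/a_0<\infty$.
- By (4), $f(-b)\ge b+\mu_1^\rho(\tilde x)$. The ratio defining $\sigma_1$ is thus at least $1/2$ for all $b$ beyond some $b_0>0$. For $b\le b_0$, it is at least $(f(0)-k)/b_0$ by Monotonicity. Hence $\sigma_1>0$.

We can therefore choose $\sigma\in(0,\infty)$ with $\sigma_0\le\sigma\le\sigma_1$. Then $f(a)\ge k-\sigma a$ for every $a\in\Re$. With $\theta=1/\sigma$, this reads $a+\theta f(a)\ge\theta k$. So $\mu_\theta^\rho(\tilde x)\ge\theta k$, and $\hat\rho(\tilde x)\ge k$ by (3).

The first assertion of the theorem follows from Lemma 1(a) and the case $C=1$. Q.E.D.

### Proof of Theorem 2

Suppose that $\mu$ represents $\rho$, and fix $\tilde x$. For $a\in\Re$ and $k\ge0$, we have $\rho(\tilde x+a)\le k$ if and only if $a+k\theta\ge\mu_\theta(\tilde x)$ for all $\theta>0$. By (4), the function $\theta\mapsto\mu_\theta^\rho(\tilde x)$ is therefore the infimum of the affine majorants of $\theta\mapsto\mu_\theta(\tilde x)$ with nonnegative slope.

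Every affine majorant has nonnegative slope, because $\mu_\theta(\tilde x)$ is non-decreasing in $\theta$. The infimum of all affine majorants is the least concave majorant, because a finite concave function on $(0,\infty)$ is the infimum of its supporting lines.

Conversely, a function and its least concave majorant lie below the same linear functions $\theta\mapsto k\theta$. If the stated condition holds, (1) thus gives $\rho_\mu=\hat\rho$, and $\hat\rho=\rho$ by Theorem 1.

For the last assertion, Theorem 1 shows that $\mu^\rho$ determines $\rho$. If a class $\mu$ is concave in $\theta$, the first part shows that $\mu=\mu^{\rho_\mu}$. Q.E.D.

### Proof of Corollary 1

(a) A CREM has Translation Convexity, so $\mu^\rho$ represents it. The expression $a+\theta\rho(\tilde x+a)$ is jointly convex in $(a,\tilde x)$, and hence its infimum over $a$ is convex. Conversely, if every $\mu_\theta$ is convex, so is (3).

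(b) Both operations preserve (P1)–(P3) and Translation Convexity. They also preserve (P4), because by Monotonicity the limit in (P4) equals $\sup_{a>0}\rho(\tilde x+a)$. Now apply Theorem 1. Q.E.D.

### Proof of Lemma 2

Loss quantiles are non-increasing in the position and are 1-Lipschitz in the supremum norm. Hence $U$ is non-increasing and continuous. The set of feasible $k$ in (7) is closed in $(0,\infty)$ by continuity, and is closed upward by scalability. This proves the stated equivalence.

Monotonicity and Positive Homogeneity follow from (7). If $\tilde x\ge0$, then $U(\tilde x/k)\le0$ for all $k$. If $\tilde x\le-\epsilon$, then $U(\tilde x/k)\ge\varphi(\epsilon/k)>0$ for all $k$.

Finally, let $k$ exceed $\lim_{a\downarrow0}\rho_U(\tilde x+a)$. Then $U((\tilde x+a)/k)\le0$ for all $a>0$. Continuity gives $U(\tilde x/k)\le0$, so $\rho_U(\tilde x)\le k$. This proves Right Continuity. Q.E.D.

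### Proof of Theorem 3

"$\Leftarrow$" Suppose that (a) holds. Let $\alpha_+,\alpha_-$ be the densities of $\nu_+,\nu_-$ with respect to $\nu=\nu_++\nu_-$, and put

$$V_r(w)=\alpha_+(r)\varphi(w^+)-\alpha_-(r)\psi(w^-).$$

This function is convex on each half-line. By (8), its left derivative at zero is at most its right derivative for $\nu$-almost every $r$. For those $r$, it is convex on $\Re$, with $V_r(0)=0$.

Since $U(\tilde x)=\int V_r(q_{\tilde x}(r))\,\nu(dr)$, we get $U(\lambda\tilde x)\le\lambda U(\tilde x)$ for $\lambda\in(0,1)$. So $U$ is scalable. Moreover,

$$kU\Big(\frac{\tilde x+a}{k}\Big)=\int kV_r\Big(\frac{q_{\tilde x}(r)-a}{k}\Big)\,\nu(dr)$$

is jointly convex in $(a,k)$ for $k>0$, being an integral of perspective functions. By Lemma 2, the set $\{(a,k):k>0,\ \rho_U(\tilde x+a)\le k\}$ is convex. This gives Translation Convexity, and Theorem 1 applies.

If (b) holds, then $U(\lambda\tilde x)=\lambda^\gamma U(\tilde x)$ for $\lambda>0$. Thus $U$ is scalable and $\rho_U$ takes values in $\{0,\infty\}$. A monotone function of $a$ with these values is convex, so Theorem 1 applies again.

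"$\Rightarrow$" Suppose that $U$ is scalable and $\rho_U$ is representable. By Lemmas 1 and 2,

$$\{\tilde z\in\Pi(\tilde x):\ U(\tilde z)\le0\}\ \text{ is convex for every }\tilde x.\tag{10}$$

Write $v(w)=\varphi(w^+)-\psi(w^-)$. We proceed in six steps.

*Step 1: test positions.* Let $m$ be a finite positive measure supported on finitely many nonzero points, with at least one point of each sign. By Assumption 1, there is $r\in(0,1)$ with

$$\frac{\nu_+((r,1))}{\nu_-((0,r))}=\frac{m((0,\infty))}{m((-\infty,0))}.$$

Divide $(0,r)$ into consecutive intervals whose $\nu_-$-masses are proportional to the masses of the negative atoms of $m$, taken in increasing order. Divide $(r,1)$ in the same way, using $\nu_+$ and the positive atoms. Assigning to each interval its atom defines a non-decreasing step function. Since the space is atomless, this is the loss quantile of some position $\tilde x$, apart from finitely many points. For some constant $N>0$, we then have

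$$U(s\tilde x+t)=N\int v(sw-t)\,m(dw)\tag{11}$$

whenever $s>0$ and the map $w\mapsto sw-t$ preserves the sign of every atom.

In particular, take $m=\delta_1+R\delta_{-1}$ for any $R>0$. We obtain an event $E$ such that the positions $\tilde x_R(w,y)=-w\mathbf 1_E+y\mathbf 1_{E^c}$ satisfy

$$U(\tilde x_R(w,y))=N\,[\varphi(w)-R\psi(y)],\qquad w,y>0.\tag{12}$$

These positions all lie in $\Pi(-\mathbf 1_E)$ and depend linearly on $(w,y)$. The construction of (11) and (12) uses only Assumption 1.

Choose $y_0$ with $\psi(y_0)>0$, and let $R=\varphi(1)/\psi(y_0)$. Scalability gives $0<\varphi(\lambda)\le R\psi(\lambda y_0)$ for $\lambda\in(0,1)$. Hence $\psi>0$ on $(0,\infty)$.

*Step 2: there is $\gamma>0$ such that $\varphi^{1/\gamma}$ is convex and $\psi^{1/\gamma}$ is concave.* This step is an instance of the theory of additively decomposed quasiconvex functions (Debreu and Koopmans 1982, Crouzeix and Lindberg 1986). We give a direct proof.

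By (10) and (12), the set $S_R=\{(w,y)\in(0,\infty)^2:\varphi(w)\le R\psi(y)\}$ is convex for every $R>0$. Define

$$\Gamma_1=\{\gamma>0:\varphi^{1/\gamma}\text{ is convex}\},\qquad\Gamma_2=\{\gamma>0:\psi^{1/\gamma}\text{ is concave}\}.$$

Suppose that some $\gamma$ lies in neither set, and put $f=\varphi^{1/\gamma}$ and $g=\psi^{1/\gamma}$. Then $f$ exceeds its chord somewhere in an interval $[w_0,w_1]\subset(0,\infty)$. Subtract from $f$ both the chord and $\epsilon(w-w_0)(w_1-w)$. For small $\epsilon>0$, the result attains its maximum at an interior point $\bar w$. The same argument applies to $-g$. We obtain $\bar w,\bar y,\epsilon>0$ and $a,b\in\Re$ such that, for small $|t|$,

$$f(\bar w+t)\le f(\bar w)+at-\epsilon t^2,\qquad g(\bar y+t)\ge g(\bar y)+bt+\epsilon t^2.$$

Let $T=f(\bar w)/g(\bar y)>0$, and choose $(e_1,e_2)\ne(0,0)$ with $ae_1=Tbe_2$. For small $t>0$,

$$f(\bar w\pm te_1)-Tg(\bar y\pm te_2)\le-\epsilon(e_1^2+Te_2^2)t^2<0.$$

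Fix such a $t$, and take $R<T^\gamma$ close to $T^\gamma$. Both points $(\bar w,\bar y)\pm t(e_1,e_2)$ belong to $S_R$, but their midpoint does not. This contradiction shows that $\Gamma_1\cup\Gamma_2=(0,\infty)$.

Both sets are closed in $(0,\infty)$, since pointwise limits preserve convexity. Neither is the whole half-line:

- For $\gamma\in\Gamma_1$, we have $0<\varphi(1/2)\le2^{-\gamma}\varphi(1)$. This fails for large $\gamma$.
- For $\gamma\in\Gamma_2$, we have $\psi(y/2)\ge2^{-\gamma}\psi(y)$ for all $y$. If this held for all $\gamma>0$, then $\psi(y/2)\ge\psi(y)$, and iteration would give $\psi(y)\le\psi(0)=0$.

So both sets are nonempty. Since $(0,\infty)$ is connected, they intersect. We fix $\gamma\in\Gamma_1\cap\Gamma_2$.

*Step 3: regularity.* Let $H(w)=\varphi(w^+)^{1/\gamma}-\psi(w^-)^{1/\gamma}$. This function is convex on each closed half-line and vanishes only at zero. Also, $v=|H|^{\gamma-1}H$ for $w\ne0$. In particular, $\varphi$ is strictly increasing and unbounded.

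Away from zero, $v$ is locally Lipschitz, with right derivative $v'=\gamma|H|^{\gamma-1}H'$. We have $v'\ge0$, and $v'>0$ on $(0,\infty)$. On each open half-line, $v'$ is the product of a positive, locally Lipschitz function and a non-decreasing function. This has two consequences.

First, $v'$ is differentiable on a set $D\subset\Re\setminus\{0\}$ of full measure, and $v$ has a second order Taylor expansion at each point of $D$. Second, the singular part of the measure $dv'$ is nonnegative on each open half-line, so

$$v'(w_1)-v'(w_0)\ge\int_{w_0}^{w_1}v''(w)\,dw\qquad\text{for }w_0<w_1\text{ of the same sign}.\tag{13}$$

Convexity of $H$ on each half-line, together with $H(0)=0$, gives

$$\Delta(w):=wv'(w)-\gamma v(w)=\gamma|H(w)|^{\gamma-1}\big(wH'(w)-H(w)\big)\ge0.$$

If $\Delta=0$ on $D$, then $H(w)/w$ is constant on each open half-line, which is case (b). We therefore assume that $\Delta(w^*)>0$ for some $w^*\in D$, and prove (a).

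*Step 4: a second order condition.* Given a position $\tilde x$ and $c\in\Re$, put $\tilde x_\lambda=\lambda\tilde x+(\lambda-1)c$ for $\lambda>0$. Its loss quantile is $c+\lambda(q_{\tilde x}-c)$. We claim that

$$U(\tilde x)=0\ \text{ and }\ \mathbb P(\tilde x<0)>0\quad\Longrightarrow\quad\max\{U(\tilde x_{1-\eta}),U(\tilde x_{1+\eta})\}\ge0,\quad\forall\,\eta\in(0,1).\tag{14}$$

Suppose that both values are negative. By continuity, they stay negative after a small $\delta>0$ is subtracted from both positions. Then (10) gives $U(\tilde x-\delta)\le0$. However, $\varphi$ is strictly increasing and $\nu_+$ charges every interval, so $U(\tilde x-\delta)>U(\tilde x)=0$. This proves (14).

Now let $m$ be a nonzero positive measure with finite support in $D$. Then

$$\int v\,dm=0\ \text{ and }\ \int v'(w)(w-c)\,dm=0\quad\Longrightarrow\quad\int v''(w)(w-c)^2\,dm\ge0.\tag{15}$$

Indeed, the first equality forces $m$ to have atoms of both signs. For the position $\tilde x$ of Step 1, formula (11) gives $U(\tilde x)=0$ and

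$$U(\tilde x_{1\pm\eta})=\tfrac12N\eta^2\int v''(w)(w-c)^2\,dm+o(\eta^2).$$

So (15) follows from (14).

*Step 5: the slopes at zero.* Choose a positive measure $m_1$ on $w^*$ and one point of $D$ of the opposite sign, with $\int v\,dm_1=0$. Then $\int wv'\,dm_1=\int\Delta\,dm_1>0$. Fix $c>0$ so small that

$$\int v'(w)(w-c)\,dm_1>0.$$

Next choose a positive measure $m_2$ on one negative point of $D$ and one point of $D\cap(0,c)$, with $\int v\,dm_2=0$. Since $v'\ge0$, with strict inequality at the positive atom,

$$\int v'(w)(w-c)\,dm_2<0.$$

Put $z(w)=(v(w),\,v'(w)(w-c))\in\Re^2$. Let $F$ be the union of the supports of $m_1$ and $m_2$. The convex cone generated by $\{z(w):w\in F\}$ contains $(0,1)$ and $(0,-1)$. It also contains vectors with first coordinates of both signs, so it equals $\Re^2$. Hence there is $K_0$ such that every $\zeta\in\Re^2$ is a nonnegative combination of these generators with total weight at most $K_0\|\zeta\|_1$.

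For $w\in D$, take such a combination for $\zeta=-z(w)$, and add a unit mass at $w$. The resulting measure satisfies the hypotheses of (15). Since $F$ is finite, there is $K_1$, independent of $w$, such that

$$v''(w)(w-c)^2\ge-K_1\big(|v(w)|+v'(w)|w-c|\big).$$

It follows that $v''\ge-K(|v|+v')$ almost everywhere on $(-c/2,c/2)$, for some $K>0$. By (13), the function

$$\Lambda(w)=v'(w)+Kv(w)+K\int_0^w|v(t)|\,dt$$

is non-decreasing on $(-c/2,0)$ and on $(0,c/2)$. Thus the limits

$$d_+=v'(0+)\in[0,\infty),\qquad d_-=v'(0-)\in[0,\infty]$$

exist. Integrating $v'$ shows that they are also the limits of $\varphi(w)/w$ and $\psi(w)/w$ as $w\downarrow0$.

For almost every $y\in(0,c/2)$, the inequality $\Lambda(-y)\le d_-$ gives

$$\psi'(y)\le d_-+K(1+c)\psi(y).$$

If $d_-=0$, then $(\ln\psi)'$ is bounded above on $(0,c/2)$. This would keep $\psi$ bounded away from zero as $y\downarrow0$, contrary to continuity. Hence $d_->0$.

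*Step 6: the loss aversion condition.* Suppose that

$$d_+\nu_+(I)<d_-\nu_-(I)$$

for some interval $I=(p,p')$ with $0<p<p'<1$. We construct a position $\tilde x$ with $U(\tilde x)=0$ whose loss quantile $q$ is a step function, as follows.

- On $(0,p]$, let $q$ equal a negative point of $D$. We take this point to be $w^*$ if $w^*<0$.
- On $(p,p']$, let $q=0$.
- On $(p',1)$, let $q$ take finitely many positive values in $D$, including $w^*$ if $w^*>0$. Choose the values and the intervals so that $U(\tilde x)=0$.

The last choice is possible because $\nu_+$ is atomless and $\varphi$ takes arbitrarily small and arbitrarily large positive values on $D$.

Let $m$ give each negative value of $q$ the $\nu_-$-mass of its interval, and each positive value the $\nu_+$-mass of its interval. Then $\int v\,dm=0$. Put

$$A=\int v'\,dm>0,\qquad B=\int wv'\,dm=\int\Delta\,dm>0.$$

As $c$ ranges over $(0,\infty)$, the quantity $B/c-A$ takes every positive value. We may therefore choose a new $c>0$ with

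$$d_+\nu_+(I)<B/c-A<d_-\nu_-(I).\tag{16}$$

On $I$, the loss quantile of $\tilde x_{1\pm\eta}$ equals $\mp c\eta$. For small $\eta$, the other values keep their signs. Hence

$$\begin{aligned}U(\tilde x_{1+\eta})&=\eta(B-cA)-\nu_-(I)\psi(c\eta)+o(\eta),\\U(\tilde x_{1-\eta})&=-\eta(B-cA)+\nu_+(I)\varphi(c\eta)+o(\eta).\end{aligned}$$

By (16), both values are negative for small $\eta>0$, also when $d_-=\infty$. This contradicts (14). So $d_+\nu_+(I)\ge d_-\nu_-(I)$ for all such intervals, which proves (8). Together with Step 5, it gives $0<d_-\le d_+<\infty$.

Finally, Step 2 gives $\varphi(w)\le\varphi(1)w^\gamma$ and $\psi(w)\ge\psi(1)w^\gamma$ for $w\in(0,1)$. Thus $\gamma>1$ would imply $d_+=0$, and $\gamma<1$ would imply $d_-=\infty$. Therefore $\gamma=1$, so $\varphi$ is convex and $\psi$ is concave. This is case (a). Q.E.D.

### Proof of Corollary 2

If $u$ is convex, then $\{(\tilde x,k):k>0,\ k\,\mathbb E[u(-\tilde x/k)]\le k\}$ is convex, so $\rho_u$ is a CREM. A CREM is representable by Corollary 1. If $\rho_u$ is representable, then Theorem 3 applies, and case (b) is excluded by the hypothesis on the values of $\rho_u$. Case (a) with $\nu_+=\nu_-$ says that $u$ is convex. Q.E.D.

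### Proof of Theorem 4

Assumption 2 gives $U(\lambda\tilde x)\le\lambda U(\tilde x)$ for $\lambda\in(0,1)$. So $U$ is scalable and $\rho_U$ is a REM. The assumption also gives $0<d_-\le d_+<\infty$, positivity of $\psi$ on $(0,\infty)$, and

$$d_+w\le\varphi_c(w)\le\varphi(w),\qquad\psi(w)\le\psi_c(w)\le d_-w.$$

Hence $\varphi_c$ and $\psi_c$ have slopes $d_+$ and $d_-$ at zero. They are continuous, and they are non-decreasing because they are nonnegative, vanish at zero, and are convex and concave respectively. They thus satisfy Assumption 1 and case (a) of Theorem 3, so $\rho_{U_c}$ is representable. Since $U_c\le U$, we have $\rho_{U_c}\le\rho_U$.

If (9) holds, then $U(\tilde x/C)\le U_c(\tilde x)/C$ for all $\tilde x$. Therefore $\rho_U\le C\rho_{U_c}$, and $\kappa(\rho_U)\le C$.

It remains to prove (9) for $C=\kappa(\rho_U)$ when this number is finite. By Theorem 1, there is a representable $\rho'$ with $\rho'\le\rho_U\le C\rho'$. Take $\lambda\in(0,1)$ and $R,w_0,w_1,y_0,y_1>0$ with

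$$\varphi(w_i)=R\psi(y_i),\qquad i=0,1.\tag{17}$$

Put $w=\lambda w_0+(1-\lambda)w_1$ and $y=\lambda y_0+(1-\lambda)y_1$. By (12), we have $\rho'(\tilde x_R(w_i,y_i))\le1$ for both $i$. Lemma 1(a) then gives $\rho'(\tilde x_R(w,y))\le1$, so $\rho_U(\tilde x_R(w,y))\le C$. By Lemma 2 and (12),

$$\varphi(w/C)\le R\psi(y/C).\tag{18}$$

First fix $w_0,w_1$ and let $R\to\infty$. For large $R$, equations (17) have solutions $y_i\to0$, and $Ry_i\to\varphi(w_i)/d_-$. The right side of (18) is at most $Rd_-y/C$. In the limit,

$$C\varphi(w/C)\le\lambda\varphi(w_0)+(1-\lambda)\varphi(w_1).\tag{19}$$

Next fix $y_0,y_1$ and let $R\to0$. Equations (17) have solutions $w_i\to0$, and $w_i/R\to\psi(y_i)/d_+$. The left side of (18) is at least $d_+w/C$. Dividing by $R$ and passing to the limit gives

$$\lambda\psi(y_0)+(1-\lambda)\psi(y_1)\le C\psi(y/C).\tag{20}$$

By continuity, (19) and (20) also hold when some of the points are zero. In one dimension, the greatest convex minorant of a function is the infimum of the convex combinations of two of its values (Rockafellar 1970, Corollary 17.1.5). Applying this to $\varphi$ and to $-\psi$ turns (19) and (20) into (9). Q.E.D.

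## Appendix B: Mathematical Derivation for Examples 3 to 6

*Example 3.* The minimum of two REMs is a REM. Both $\rho_1$ and $\rho_2$ are law invariant and respect second order stochastic dominance, so their minimum does too.

Let $\tilde x$ equal $-1$ with probability $1/4$ and $1$ otherwise. Then $\mathrm{CVaR}_{1/2}(\tilde x)=0$, so $\rho(\tilde x)=0$. For $0<\epsilon\le1/4$,

$$\rho(\tilde x-\epsilon)=\rho_1(\tilde x-\epsilon)\ge\rho_1(\tilde x)=1/\ln3.$$

This value is finite, because $\tilde x-\epsilon$ is bounded and has positive mean. Inequality (5) would give $1/\ln3\le4C\epsilon\,\rho(\tilde x-1/4)$ for all small $\epsilon>0$, which is impossible.

*Example 4.* Here $U(\tilde x)=\int e^{q_{\tilde x}}\,d\nu-1$, and case (a) of Theorem 3 holds. The constraint $U((\tilde x+a)/k)\le0$ is equivalent to $a\ge k\ln\int e^{q_{\tilde x}/k}\,d\nu$. Substituting into (4) gives the stated class.

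As $\theta\downarrow0$, this class decreases to $\int q_{\tilde x}\,d\nu$. If $\rho_U$ is a CREM, this limit is subadditive by Corollary 1. Apply subadditivity to $-\mathbf 1_E$ and $-\mathbf 1_{E'}$, and write $h(p)=\nu((1-p,1))$. We obtain

$$h(\mathbb P(E\cup E'))+h(\mathbb P(E\cap E'))\le h(\mathbb P(E))+h(\mathbb P(E')).$$

Taking $\mathbb P(E)=\mathbb P(E')$ shows that the continuous function $h$ is midpoint concave, and hence concave.

*Example 5.* For $\lambda\in(0,1)$, we have $U(\lambda\tilde x)\le\lambda^{\gamma_2}U(\tilde x)$, so $U$ is scalable. Case (b) of Theorem 3 fails because $\gamma_1\ne\gamma_2$. Case (a) requires both slopes at zero to be finite and positive, which forces $\gamma_1=\gamma_2=1$.

*Example 6.* Here $\varphi(w)=w\min\{\max\{w,1\},2\}$ and $\psi(w)=w$, so Assumption 2 holds with $d_+=d_-=1$. The greatest convex minorant is $\varphi_c(w)=\max\{w,2w-1\}$. For every $C\ge1$ and $w\ge2C$,

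$$C\varphi(w/C)=2w>\varphi_c(w).$$

Hence $\kappa(\rho_u)=\infty$ by Theorem 4.

For the position in Table 1 and $a\in[-1/2,0]$, the constraint in (2) becomes

$$\min\Big\{\max\Big\{\frac{1-a}{k},1\Big\},2\Big\}\le\frac{2+a}{1-a}.$$

At $a=0$, every $k>0$ is feasible. For $a\in[-1/2,0)$, the constraint gives $\rho_u(\tilde x+a)=(1-a)^2/(2+a)$.
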